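# A One-Invariant Proof of Convergence for Boosted Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Introduction.** Steinhardt and Huggins [11] introduced boosted mirror descent, a pair of greedy algorithms that covers conditional gradient and a form of subgradient descent. Their main theorem bounds the error for general weights and yields an $O(1/T)$ rate. We prove it by following a single quantity, the cumulative duality gap. Each round takes one sign check and one completed square. The proof invokes no outside result and uses no conjugate function, Bregman divergence, or regret decomposition. It covers both algorithms and every norm, and it bounds the duality gap as well as the primal error.

The general-weight bound printed in [11] has a misplaced index and is false as it stands. We give counterexamples and prove the bound with the index restored. The rates in Corollaries 2 and 4 of [11] follow with no loss in the constants.

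**Setup.** Let $h$ and $R$ be real-valued convex functions on convex sets $U$ and $\Theta$. Functions that take the value $+\infty$ are restricted to their domains. Put

$$L(u,\theta)=h(u)+\langle u,\theta\rangle-R(\theta).$$

The aim is to minimize $\sup_\theta L(u,\theta)$ over $U$. Fix weights $\alpha_t\ge0$ with $\alpha_1>0$, and write

$$A_t=\sum_{s=1}^t\alpha_s,\qquad \hat u_t=\frac1{A_t}\sum_{s=1}^t\alpha_su_s,\qquad \hat\theta_t=\frac1{A_t}\sum_{s=1}^t\alpha_s\theta_s,$$

with $\hat u_0=0$ and $\hat\theta_0=0$.

As in [11], strong convexity with respect to a norm means strong convexity with modulus 1: $f(y)\ge f(x)+\langle y-x,g\rangle+\frac12\|y-x\|^2$ for subgradients $g$ of $f$ at $x$. A point $x$ minimizes $f+\langle\cdot,z\rangle$ exactly when $-z$ is a subgradient at $x$. At such a point the definition reads¹

$$f(x)-f(y)\le-\langle x-y,z\rangle-\tfrac12\|x-y\|^2\qquad\text{for all }y.\tag{1}$$

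¹ The definition by chords also gives (1). With $F=f+\langle\cdot,z\rangle$, we have $F(x)\le F(x+\lambda(y-x))\le(1-\lambda)F(x)+\lambda F(y)-\frac12\lambda(1-\lambda)\|x-y\|^2$. Subtract $F(x)$, divide by $\lambda$, and let $\lambda\downarrow0$.

**Primal algorithm.** In round $t=1,2,\dots$, primal boosted mirror descent (PBMD) chooses

1. $u_t\in\arg\min_{u\in U}\ h(u)+\langle u,\hat\theta_{t-1}\rangle$,
2. $\theta_t\in\arg\max_{\theta\in\Theta}\ L(u_t,\theta)$.

**Dual algorithm.** Dual boosted mirror descent (DBMD) instead chooses

1. $\theta_t\in\arg\min_{\theta\in\Theta}\ R(\theta)-\langle\hat u_{t-1},\theta\rangle$,
2. $u_t\in\arg\min_{u\in U}\ L(u,\theta_t)$.

These are the algorithms of [11], with the initialization absorbed into round 1. As there, the indicated optima are assumed to exist. Ties may be broken arbitrarily.

**Optimality.** The error bound proved here and the one printed in Theorems 1 and 3 of [11] are, respectively,

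$$\varepsilon_T=\frac{2r^2}{A_T}\sum_{t=1}^TA_t\left(\frac{\alpha_t}{A_t}\right)^2\qquad\text{and}\qquad\varepsilon_T'=\frac{2r^2}{A_T}\sum_{t=1}^TA_t\left(\frac{\alpha_{t+1}}{A_{t+1}}\right)^2.$$

Here $r$ bounds the dual norm of the variable chosen in step 2. The proof in [11] estimates the divergence between $u_t$ and $u_{t+1}$ using $\hat\theta_t$ and $\hat\theta_{t+1}$, although those iterates are computed from $\hat\theta_{t-1}$ and $\hat\theta_t$. Repairing this index turns $\varepsilon'_T$ into $\varepsilon_T$.

Proposition 5 shows that a repair is necessary, even for $\alpha_t=1$ and $\alpha_t=t$, and that the constant 2 in $\varepsilon_T$ cannot be lowered. For nondecreasing weights the printed form survives up to a factor of 4. In that case $\alpha_{t+1}/A_{t+1}\ge\alpha_t/(A_t+\alpha_t)\ge\alpha_t/(2A_t)$, so $\varepsilon_T\le4\varepsilon'_T$.

**Discussion.** For a fixed $\theta$, the proof studies the cumulative gap

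$$G_t(u)=\sum_{s=1}^t\alpha_s\bigl[L(u_s,\theta)-L(u,\theta_s)\bigr]\tag{2}$$

from the current point $u_t$. Step 2 of PBMD makes the newest summand nonpositive at that point. Step 1 makes $G_t$ nearly flat there: it lies below a parabola with initial slope $2r\alpha_t$ and curvature $-A_t$. Such a parabola rises by $2r^2\alpha_t^2/A_t$, so this is the most that $\sup_uG_t(u)$ can grow in round $t$.

**Related work.** The corrected bound is not new. Bach [2] established the duality between mirror descent and generalized conditional gradient, with $O(1/T)$ rates. Peña [10, Corollaries 1 and 2] bounds the gap for general step sizes by a sum of Bregman divergences, from which $\varepsilon_T$ follows. That route, like the one in [11], needs an exact identity for the accumulated divergences and then the theorem that the conjugate of a strongly convex function is smooth. Neither is needed here.

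The shortest earlier route that we know treats the algorithm as follow-the-leader playing against best response; see Abernethy, Lai, Levy, and Wang [1]. It reduces the gap to the two players' regrets and then quotes the regret bound of Kakade and Shalev-Shwartz [5]. The short proofs of that bound by McMahan [7] and Orabona [9] have two further stages. One lemma decomposes the regret into terms comparing consecutive leaders, and another bounds each term by a squared subgradient norm. In our proof, the decomposition lemma and the second player's regret are both replaced by the sign of one summand of (2). The next leader $u_{t+1}$ never appears. Also close is Zhao [12, Theorem 3.1], who treats linear weights under weaker assumptions. He tracks the minimum of a linearized model and uses quadratic growth of both the model and $h$. We use one growth inequality per round and never locate the optimizer of the function we track.

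The ingredients themselves are standard. Completing a square against strong convexity underlies the per-round estimates in these works. Applying an inductive bound at the point where the newest term drops out is the device behind the be-the-leader lemma of Kalai and Vempala [6], used here with an approximate leader. The duality gap is the Lyapunov function of Hofbauer and Sorin [4] for continuous-time best response, and scaled gap estimates are central in Nesterov [8] and Diakonikolas and Orecchia [3]. Our contribution is to arrange these ideas so that no intermediate result remains, and to correct the statement.

**Convergence results.** The numbering follows [11], and all proofs appear in the Appendix. We begin with PBMD.

**Theorem 1.** *Let $h$ be strongly convex with respect to $\|\cdot\|$, and let $r=\sup_{\theta\in\Theta}\|\theta\|_*<\infty$. For all $T\ge1$, $u\in U$, and $\theta\in\Theta$, the iterates of PBMD satisfy*

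$$L(\hat u_T,\theta)-L(u,\hat\theta_T)\le\varepsilon_T=\frac{2r^2}{A_T}\sum_{t=1}^T\frac{\alpha_t^2}{A_t}.\tag{3}$$

*In particular, for every $u^*\in U$,*

$$\sup_\theta L(\hat u_T,\theta)\le\sup_\theta L(u^*,\theta)+\varepsilon_T.\tag{4}$$

**Corollary 2.** *In Theorem 1, the weights $\alpha_t=1$ give $\varepsilon_T\le2r^2(\log T+1)/T$, and the weights $\alpha_t=t$ give $\varepsilon_T\le8r^2/(T+1)$.*

For DBMD the hypotheses change sides and the conclusions stay the same.

**Theorem 3.** *Let $R$ be strongly convex with respect to $\|\cdot\|$, and let $r=\sup_{u\in U}\|u\|_*<\infty$. Then the iterates of DBMD satisfy (3) and (4).*

**Corollary 4.** *Both rates of Corollary 2 hold in the setting of Theorem 3.*

The last statement justifies the correction and plays no part in the convergence proofs.

**Proposition 5.** *For each algorithm, (4) can fail if $\varepsilon_T$ is replaced by any of the following:*

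*(a) $\varepsilon_T'$, whether the weights are $\alpha_t=1$ or $\alpha_t=t$;*

*(b) $C\varepsilon_T'$, for any fixed $C$, when general positive weights are allowed;*

*(c) $C\varepsilon_T$, for any fixed $C<1$, when general positive weights are allowed.*

## Appendix: Convergence Proofs

*Proof of Theorem 1.* Fix $\theta\in\Theta$ and define $G_t$ by (2), so that $G_0=0$. Since $\theta_t$ maximizes $L(u_t,\cdot)$, the last summand of $G_t(u_t)$ is nonpositive. Thus

$$G_t(u_t)\le G_{t-1}(u_t).$$

Now take any $u\in U$ and put $d=\|u_t-u\|$. Then

$$\begin{aligned}
G_t(u)-G_t(u_t)&=A_t\bigl[h(u_t)-h(u)+\langle u_t-u,\hat\theta_t\rangle\bigr]\\
&\le A_t\langle u_t-u,\hat\theta_t-\hat\theta_{t-1}\rangle-\tfrac12A_td^2\\
&\le2r\alpha_td-\tfrac12A_td^2\ \le\ 2r^2\alpha_t^2/A_t.
\end{aligned}$$

The first inequality is (1) for the choice of $u_t$. The second holds because $A_t(\hat\theta_t-\hat\theta_{t-1})=\alpha_t(\theta_t-\hat\theta_{t-1})$ has dual norm at most $2r\alpha_t$. The third completes the square.

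Hence $\sup G_t\le\sup G_{t-1}+2r^2\alpha_t^2/A_t$ for every $t\ge1$. Since $L$ is convex in $u$ and concave in $\theta$,

$$A_T\bigl[L(\hat u_T,\theta)-L(u,\hat\theta_T)\bigr]\le G_T(u)\le2r^2\sum_{t=1}^T\frac{\alpha_t^2}{A_t}.$$

This is (3). For (4), set $u=u^*$, bound $L(u^*,\hat\theta_T)$ by $\sup_\theta L(u^*,\theta)$, and take the supremum over $\theta$. □

*Proof of Corollary 2.* For $\alpha_t=1$, we have $A_T=T$ and $\sum_{t\le T}1/t\le\log T+1$. For $\alpha_t=t$, we have $A_T=T(T+1)/2$ and $\alpha_t^2/A_t=2t/(t+1)\le2$. □

*Proofs of Theorem 3 and Corollary 4.* We use the exchange of roles noted in [11]. DBMD is PBMD for

$$\tilde L(\theta,u)=-L(u,\theta)=R(\theta)-\langle u,\theta\rangle-h(u),$$

and negating the pairing leaves dual norms unchanged. Theorem 1 therefore gives $\tilde L(\hat\theta_T,u)-\tilde L(\theta,\hat u_T)\le\varepsilon_T$. The left side equals $L(\hat u_T,\theta)-L(u,\hat\theta_T)$, so this is (3). Inequality (4) and the two rates follow as before. □

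*Proof of Proposition 5.* Fix $0<c<1$, and write $\rho=\alpha_2/A_2$ and $P(u)=\sup_\theta L(u,\theta)$. By the error we mean $P(\hat u_T)-\min P$. Both examples below are one-dimensional, have $r=1$, and involve no ties in the steps used.

For PBMD, take $U=\mathbb R$, $\Theta=[-1,1]$, $h(u)=u^2/2$, and $R(\theta)=-c\theta$. Then

$$P(u)-\min P=\tfrac12u^2+|u+c|-\tfrac12c^2.$$

The iterates are $u_1=0$, $\theta_1=1$, $u_2=-1$, $\theta_2=-1$, and $u_3=2\rho-1$. In particular, $\hat u_2=-\rho$.

For DBMD, take $U=[-1,1]$, $\Theta=\mathbb R$, $h(u)=(1-c)u$, and $R(\theta)=\theta^2/2$. Then

$$P(u)-\min P=\tfrac12(u+1-c)^2.$$

The iterates are $\theta_1=0$, $u_1=-1$, $\theta_2=-1$, and $u_2=1$. In particular, $\hat u_2=2\rho-1$.

(a) Take $T=2$ and let $c\downarrow0$. The two errors tend to $\rho^2/2+\rho$ and $2\rho^2$. Both limits exceed $\varepsilon_2'$:

| Weights | $\rho$ | $\varepsilon_2'$ | PBMD limit | DBMD limit |
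|---|---|---|---|---|
| $\alpha_t=1$ | $1/2$ | $17/36$ | $5/8$ | $1/2$ |
| $\alpha_t=t$ | $2/3$ | $43/54$ | $8/9$ | $8/9$ |

(b) At $T=1$ the errors are $c-c^2/2$ and $c^2/2$. They are positive and independent of $\alpha_2$, whereas $\varepsilon_1'=2\rho^2\to0$ as $\alpha_2\downarrow0$.

(c) Take $\alpha_t=M^t$ and let $M\to\infty$. Then $\rho\to1$, and $\varepsilon_T\to2$ for each fixed $T$. For PBMD, $\hat u_3\to1$, so the error at $T=3$ tends to $3/2+c-c^2/2$, which approaches 2 as $c\uparrow1$. For DBMD, $\hat u_2\to1$, so the error at $T=2$ tends to $(2-c)^2/2$, which approaches 2 as $c\downarrow0$. □

*Remark.* The appendix of [11] asks only that $A_t>0$, but its use of Jensen's inequality requires $\alpha_t\ge0$, as we have assumed. This assumption cannot be dropped. In the DBMD example, $-\alpha_1<\alpha_2<0$ gives $\hat u_2=2\rho-1<-1$, which lies outside $U$.
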